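# Conditional Quadratic Lower Bounds for Shapley Value-Based Closeness Centrality in Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value of the group closeness game measures how much a node adds to the reach of other nodes. Michalak et al. (2013) compute it with $O(N^2\log N)$ operations on sparse networks of $N$ nodes. Conventional distance statistics become much cheaper on tree-like and planar networks, and we give evidence that this centrality does not. Under the Orthogonal Vectors hypothesis in logarithmic dimension, for every $\varepsilon>0$ there is a constant $w$ such that the exact value of a *single node* cannot be computed in $O(N^{2-\varepsilon})$ time on unweighted networks of maximum degree three and treewidth at most $w$. Under an asymptotic hyperclique hypothesis, weaker than the recently refuted one, the networks can also be required to be planar. Both bounds hold for every strictly decreasing, rational-valued function of distance. For the function $1/(1+d)$, they also hold for a sufficiently small inverse-polynomial additive error. In contrast, we solve this approximation problem in near-linear time on unweighted trees.

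## 1. Introduction

Closeness centrality rewards a node for being near the rest of a network. It ignores redundancy: a node may be near many others only because it sits beside equally well-placed nodes. Game-theoretic centrality accounts for this by assigning a value to every group of nodes and then taking the Shapley value.

Michalak, Aadithya, Szczepański, Ravindran, and Jennings (2013) showed that several such measures are computable in polynomial time. Two of their five games depend on distances:

- In $g_3$, a coalition earns one unit for each node within a cutoff distance of it.
- In $g_4$, a coalition earns $f(d)$ for each node at distance $d$ from it, where $f$ is decreasing.

Both of their algorithms solve a shortest path problem from every node, which takes at least quadratic time even on sparse networks.

One would expect this cost to be avoidable on networks with a simple structure. The conventional closeness of one node takes a single graph search. Sums of distances, or of inverse distances, over all pairs take near-linear time when the treewidth is bounded and subquadratic time when the network is planar.

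The Shapley value of $g_4$ differs from these quantities because it shares the credit for reaching a node among all members of a ball around that node. It therefore depends on the *reciprocals* of ball sizes. If a ball extends into $k$ branches of a network, its size is a sum of $k$ separate counts, but the reciprocal contains an interaction among all $k$ of them. We isolate this interaction and use it to encode hard problems. Our contributions are the following (see Table 1).

- **Bounded treewidth.** An $O(N^{2-\varepsilon})$ algorithm for one node, for every fixed treewidth, would give a truly subquadratic algorithm for Orthogonal Vectors in logarithmic dimension (Theorem 1).
- **Planarity.** If such algorithms existed even for the planar networks of each fixed treewidth, they would save a fixed fraction of the exponent in detecting large hypercliques, for all uniformities at once (Theorem 2).
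- **Other semivalues and ranking.** The exact lower bounds extend to the Banzhaf value and to every other nondegenerate semivalue with rational coefficients. For $f(d)=1/(1+d)$, they extend to finding the most central node, if edge lengths, large degrees and two components are allowed (Section 4.4).
- **Easy cases.** Game $g_3$ takes near-linear time for every fixed treewidth. So does approximating one value of $g_4$ on an unweighted tree, for $f(d)=1/(1+d)$ (Section 5).

| Problem | Networks | Complexity | Assumption |
|---|---|---|---|
| $g_3$, all nodes | fixed treewidth | $\tilde O(N)$ arithmetic operations | none |
| $g_4$, one node | unweighted trees | $\tilde O(N)$ | none |
| $g_4$, one node | unweighted, degree $\le3$, treewidth $\le w(\varepsilon)$ | not $O(N^{2-\varepsilon})$ | Hypothesis 1 or 2 |
| $g_4$, one node | as above, and planar | not $O(N^{2-\varepsilon})$ | Hypothesis 2 |

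Table 1: Main results. The rows for $g_4$ use $f(d)=1/(1+d)$ and additive error $N^{-\tau}$. The constant $\tau$ is arbitrary for trees and depends on $\varepsilon$ in the lower bounds.

Algorithm 4 of Michalak et al. reaches this accuracy with $O(\log N)$-bit arithmetic. Under the stated hypotheses, its exponent is therefore the best that holds for all fixed treewidths.

Section 2 reviews earlier work, and Section 3 states the definitions and hypotheses. Section 4 proves the lower bounds, Section 5 gives the algorithms, and Section 6 concludes.

## 2. Related Literature

Szczepański (2015) and Tarkowski et al. (2018) survey algorithms for game-theoretic centrality. We know of no earlier superlinear lower bound for $g_4$.

For conventional closeness, conditional quadratic bounds are known for finding the least or the most central node of a sparse graph (Borassi et al., 2014; Bergamini et al., 2017). Dahlgaard and Evald (2016) treat related problems on graphs of constant degree. Abboud et al. (2016) reduce Orthogonal Vectors to the diameter problem with one separator node per coordinate, which gives logarithmic treewidth. Our first reduction also routes vectors through a separator, but each separator node carries logarithmically many coordinates.

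At constant treewidth, range searching gives near-linear algorithms for the sum of distances (Cabello & Knauer, 2009) and the sum of inverse distances (Cabello, 2019). Both sums take subquadratic time on planar graphs (Cabello, 2017, 2019). Hence our bounds could not be inherited from these quantities. Section 5 uses range searching in the same way, together with fast convolution, which Gaspers and Lau (2018) applied to inverse distances in trees.

The closest lower bounds are due to Abboud, Cohen-Addad, and Klein (2020). They reduce $(\min,+)$-convolution to Sparsest Cut on planar graphs of treewidth three, and they prove conditional quadratic bounds for the closest pair of *sets* in a planar graph. Our planar construction realises a Monge matrix by graph distances, a task studied by Chang and Ophelders (2020). We additionally need bounded treewidth and near-linear total edge length. To obtain them, we borrow the idea of coordinatewise monotone paths from Manhattan networks.

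The choice of hypotheses needs care. In 2026 the 3SUM and APSP hypotheses were refuted (Alman & Vassilevska Williams, 2026). So was the hyperclique hypothesis of Lincoln et al. (2018), by Fischer (2026), Alman et al. (2026) and Chan et al. (2026). Fischer also reports the refutation of the Exponential Time Hypothesis. We assume none of these. Our two theorems are unconditional reductions, and to our knowledge the hypotheses that turn them into lower bounds remain open.

## 3. Preliminaries and Notation

Networks are undirected and have $N$ nodes. We write $d(u,v)$ for distance, $B(u,r)=\{x:d(u,x)\le r\}$, and $[n]=\{1,\dots,n\}$. Let $\mathcal T_w$ be the class of connected unweighted networks with maximum degree at most three and treewidth at most $w$. Let $\mathcal P_w$ consist of its planar members.

Algorithms run on a word RAM with logarithmic word size and may be randomised with bounded error. The notation $\tilde O$ hides polylogarithmic factors. Hidden constants may depend on all fixed parameters.

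Fix a positive, strictly decreasing function $f$ that is rational on the nonnegative integers, and put $\Delta(r)=f(r)-f(r+1)$. Game $g_4$ is defined by $\nu(\emptyset)=0$ and
$$\nu(C)=\sum_u f\Big(\min_{x\in C}d(u,x)\Big).$$

Every probability measure $\mu$ on $[0,1]$ defines a *semivalue* (Dubey et al., 1981). Draw $p$ from $\mu$, put each node other than $v$ into $C$ independently with probability $p$, and let $\phi_\mu(v)$ be the expectation of $\nu(C\cup\{v\})-\nu(C)$. The uniform measure gives the Shapley value $SV(v)$, and the point mass at $1/2$ gives the Banzhaf value. Put
$$\psi(b)=\int(1-p)^{b-1}\,d\mu(p),$$
so that $\psi(b)=1/b$ for the Shapley value. In that case the next identity is a rearrangement of the formula of Michalak et al.

**Proposition 1.** *In a connected unweighted network,*
$$\phi_\mu(v)=Nf(N)\psi(N)+\sum_u\ \sum_{r=d(u,v)}^{N-1}\Delta(r)\,\psi(|B(u,r)|).\tag{1}$$

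*Proof.* For a set $B$, let $\nu_B(C)$ be $1$ if $C$ meets $B$ and $0$ otherwise. Telescoping gives $\nu=Nf(N)\nu_V+\sum_u\sum_{r<N}\Delta(r)\nu_{B(u,r)}$, where $V$ is the set of all nodes. Node $v$ contributes to $\nu_B$ exactly when $v\in B$ and no other member of $B$ is in $C$. For $v\in B$ this has probability $\psi(|B|)$. ∎

For $f(d)=1/(1+d)$ and $f(\infty)=0$, the same argument applies to every weighted network and gives
$$SV(v)=\sum_u\int_{d(u,v)}^\infty\frac{-f'(r)}{|B(u,r)|}\,dr.\tag{2}$$

We say that $f$ has *polynomial gaps* if $\Delta(r)\ge(r+2)^{-\gamma}$ for some constant $\gamma$. The functions $1/(1+d)$ and $1/(1+d^2)$, both used in the experiments of Michalak et al., have this property. We say that $g_4$ can be *evaluated in time $T$* on a class of networks if either of the following holds:

- (a) some algorithm, given a network and a node $v$, returns $SV(v)$ as an exact fraction in time $O(T)$;
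- (b) $f$ has polynomial gaps, and for every constant $\tau$ some algorithm returns $SV(v)$ within additive error $N^{-\tau}$ in time $O(T)$.

**Hypothesis 1 (Orthogonal Vectors).** For every $\delta>0$ there is a $\lambda$ such that no $O(n^{2-\delta})$ algorithm decides whether two lists of $n$ Boolean vectors of dimension at most $\lambda\log_2 n$ contain an orthogonal pair, one vector from each list.

An *$\ell$-clique* in a $q$-uniform hypergraph is a set of $\ell$ vertices all of whose $q$-subsets are edges.

**Hypothesis 2 (Asymptotic Hyperclique).** There is no $\delta>0$ such that, for every $q\ge2$ and all sufficiently large $\ell$, one can detect $\ell$-cliques in $q$-uniform hypergraphs on $S$ vertices in time $O(S^{(1-\delta)\ell})$.

Speedups of this uniform kind were studied by Abboud et al. (2018). Hypothesis 2 permits a polynomial speedup for each $q$, as long as the saved fraction of the exponent tends to zero. For example, an algorithm for $(q+1)$-cliques can save at most $1$ in the exponent, because its input has size $\Theta(S^q)$. Applying it to groups of vertices saves at most a fraction $1/(q+1)$ for larger cliques.

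## 4. Lower Bounds for Shapley Value-Based Closeness

We first identify a question about distances that the Shapley value can answer. We then express two hard problems in terms of this question.

### 4.1 Detecting a Balanced Site

Fix $k\ge2$. A *frame* $H$ consists of:

- a connected graph of maximum degree at most three, with nonnegative integer edge lengths;
- *terminals* $c_1,\dots,c_k$ and a nonempty set $U$ of *sites*, all distinct and of degree one;
- sets $A_1,\dots,A_k\subseteq\{0,\dots,L\}$.

Its size $\|H\|$ is the number of edges, plus their total length, plus $L$. It has *hop bound* $\kappa$ if every site is joined to every terminal by a shortest path with at most $\kappa$ edges. A site $u$ is *balanced* if there are $a_i\in A_i$ with
$$d(u,c_1)+a_1=\dots=d(u,c_k)+a_k.$$

Formula (1) sums over all centres and radii, and most of its terms have nothing to do with balance. We cancel those terms by building $k+1$ switches into the network and taking an alternating sum over their settings.

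**Proposition 2.** *Given a frame $H$ with hop bound $\kappa$, in time $\tilde O(\kappa\|H\|)$ one can either find a balanced site or construct networks $G_\sigma$, for $\sigma=(\sigma_0,\dots,\sigma_k)\in\{0,1\}^{k+1}$, on a common set of $N=O(\kappa\|H\|)$ nodes, such that:*

1. *Each $G_\sigma$ is unweighted, has maximum degree at most three, and arises from $H$ by subdividing edges and attaching trees.*
2. *The sum $Z=\sum_\sigma(-1)^{\sigma_0+\dots+\sigma_k}SV_{G_\sigma}(c_1)$ is zero if no site is balanced. Otherwise $Z\ge N^{-k-1}\min_{r<N}\Delta(r)$.*

*Proof.* **Removing lengths.** Put $\Lambda=2\kappa+1$. Replace each edge of length $x$ by a path of $\Lambda x+1$ unit edges, and call the result $H'$. A site-to-terminal distance $d$ becomes $\Lambda d+e$ for some $0\le e\le\kappa$. Replace $A_i$ by
$$A_i'=\{\Lambda a+e':a\in A_i,\ 0\le e'\le\kappa\}.$$
A balanced site remains balanced, by taking $e'=\kappa-e$ for each terminal. Conversely, since $e+e'<\Lambda$, dividing by $\Lambda$ and rounding down shows that no new site becomes balanced.

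Test one site $u_0$ directly, by a graph search and a scan of the sets. If it is balanced, stop. Assume from now on that it is not.

**The switches.** Put $D=|V(H')|+|U|$. We obtain $G_\sigma$ from $H'$ as follows.

- At each $c_i$, attach a path of $D+\Lambda L+\kappa$ new nodes, called *tail $i$*.
- For each $a\in A'_i$, attach a leaf, called a *marker*, to the node of tail $i$ at distance $D+a-\sigma_i$ from $c_i$.
- Add $|U|$ nodes, called *probes*. If $\sigma_0=0$, attach one to each site. If $\sigma_0=1$, arrange them all in a path hanging from $u_0$.

Claim 1 and the size bound are immediate. Every probe is within distance $D$ of every terminal. A switch affects only distances to the nodes that it moves.

Let $i\ge1$, and suppose that $u$ is neither on tail $i$ nor one of its markers. Changing $\sigma_i$ from $0$ to $1$ brings each marker of that tail one step closer to $u$. It therefore increases $|B(u,r)|$ by
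$$\chi_i(u,r)=\begin{cases}1&\text{if }r-d(u,c_i)-D\in A_i',\\0&\text{otherwise.}\end{cases}\tag{3}$$

Substitute (1) into $Z$. The first term of (1) cancels. We consider the remaining terms for each pair $(u,r)$ separately.

**Centres that are not probes.** Since $k\ge2$, we can choose $i$ so that (3) applies to $u$. Fix all switches except $\sigma_0$ and $\sigma_i$. This fixes $d(u,c_i)$ and $d(u,c_1)$.

If $r<d(u,c_i)+D$, then the term does not depend on $\sigma_i$, by (3). If $r\ge d(u,c_i)+D$, then the ball contains every probe in all four settings, so the term does not depend on $\sigma_0$. In either case the four signed terms cancel.

**Centres that are probes.** Fix $\sigma_0$, and let $u'$ be the site from which $u$ hangs. By (3),
$$|B(u,r)|=b+\sum_{i=1}^k\sigma_i\chi_i(u,r),$$
where neither $b\ge1$ nor the $\chi_i$ depend on $\sigma_1,\dots,\sigma_k$. If some $\chi_i$ is zero, the signed terms cancel.

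Since $d(u,c_i)=d(u,u')+d(u',c_i)$, a radius at which every $\chi_i$ equals one exists exactly when $u'$ is balanced. This forces $\sigma_0=0$, because $u_0$ is not balanced. Such a radius is the distance from $u$ to a marker of tail 1 in some $G_\sigma$, so $d(u,c_1)\le r<N$. Its contribution to $Z$ is
$$\Delta(r)\sum_{j=0}^k(-1)^j\binom kj\psi(b+j)=\Delta(r)\int p^k(1-p)^{b-1}\,d\mu(p).\tag{4}$$
For the Shapley value, the integral equals $k!/\big(b(b+1)\cdots(b+k)\big)$. This is at least $N^{-k-1}$, since $b+k\le N$. Thus all surviving contributions are positive, and there is at least one exactly when some site is balanced. ∎

Suppose now that $g_4$ can be evaluated in time $N^{2-\varepsilon}$ on a class containing the $G_\sigma$, where $0<\varepsilon<1$. In case (a), we add $2^{k+1}$ fractions, in time near-linear in their length, and test whether $Z=0$. In case (b), we take $\tau=k+\gamma+2$. For all but boundedly small $N$, the total error is then less than half the gap in Claim 2. Randomised calls are repeated to reduce their failure probability. In both cases,
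$$\text{the existence of a balanced site is decided in time }\tilde O\big((\kappa\|H\|)^{2-\varepsilon}\big).\tag{5}$$

Subdividing edges and attaching trees preserve planarity and any treewidth bound $w\ge2$. It remains to construct suitable frames.

### 4.2 Networks of Bounded Treewidth

The distance from a site to a terminal can encode an entire block of a vector. A constant number of terminals is then enough for vectors of logarithmic dimension.

**Theorem 1.** *Let $0<\varepsilon<1$. Suppose that, for every $w$, game $g_4$ can be evaluated in time $N^{2-\varepsilon}$ on $\mathcal T_w$. Then, for every $\lambda$, Orthogonal Vectors in dimension $\lambda\log_2n$ can be solved in time $O(n^{2-\varepsilon/2})$. In particular, Hypothesis 1 fails.*

*Proof.* Let the lists be $x^1,\dots,x^n$ and $z^1,\dots,z^n$. By duplicating vectors, assume that $n$ is a power of two. Put
$$k=\lceil4\lambda/\varepsilon\rceil+1,\qquad M=2^{\lceil(\varepsilon/4)\log_2n\rceil}.$$
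Split the coordinates into $k$ blocks of at most $\log_2M$ coordinates each, leaving block $k$ empty. Let $m_i(x)\in\{0,\dots,M-1\}$ be block $i$ of $x$ read in binary, with $m_k(x)=0$.

Take $k$ copies of a complete binary tree with leaves $1,\dots,n$, and attach $c_i$ to the root of copy $i$. For each $t\in[n]$, add a path $u_t,p_{t,1},\dots,p_{t,k}$, whose first node is a site. All these edges have length zero. Finally, join $p_{t,i}$ to leaf $t$ of copy $i$ by an edge of length $M+m_i(x^t)$.

Contracting the zero-length edges gives a complete bipartite graph between sites and terminals, with lengths in $[M,2M)$. An indirect route from a site to a terminal uses at least three of these edges. Hence
$$d(u_t,c_i)=M+m_i(x^t),$$
and the hop bound is $O(\log n)$.

The treewidth is at most $2k$. To see this, form a bag for each node of the binary tree from its $k$ copies and the $k$ copies of its parent, using the terminals in place of a parent at the root. Below leaf $t$, add a bag containing its $k$ copies and the path of $u_t$.

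Let $A_i$ consist of the numbers $2Ms-m$, where $s\in[n]$ and $m$ encodes a pattern on block $i$ that is orthogonal to block $i$ of $z^s$. In particular, $A_k=\{2Ms:s\in[n]\}$. The sums in the definition of balance have the form
$$M+2Ms+\big(m_i(x^t)-m\big).$$
The last term has absolute value less than $M$, and it is zero for $i=k$. The $k$ sums therefore agree exactly when they use the same $s$ and each uses $m=m_i(x^t)$. So $u_t$ is balanced exactly when $x^t$ is orthogonal to some $z^s$.

The frame has size $O(nM)$ and is built in time $\tilde O(nM)$. The theorem follows from (5), since $(1+\varepsilon/4)(2-\varepsilon)<2-\varepsilon/2$. ∎

### 4.3 Planar Networks of Bounded Treewidth

The preceding frame has a large complete bipartite minor, so it is not planar. In the plane, we instead prescribe distances whose consecutive differences are *monotone* along the sequence of sites. The next proposition does this with near-linear total length.

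**Proposition 3.** *Fix $k\ge2$, let $n\ge2$ be a power of two, and let $y(1)\le\dots\le y(n-1)$ be vectors in $\{0,\dots,R\}^{k-1}$, ordered coordinatewise. In time $\tilde O(n)$ one can construct the graph of a frame, with sites $u_1,\dots,u_{n-1}$, such that*
$$d(u_t,c_i)=\sum_{s<i}y_s(t)+\sum_{s\ge i}\big(R-y_s(t)\big).\tag{6}$$
*The graph is planar and has treewidth $O(k^2)$. It has $O(n)$ edges, total length $O(R\log n)$ and hop bound $O(\log n)$.*

*Proof.* Put $y(0)=(0,\dots,0)$ and $y(n)=(R,\dots,R)$. Each node will have a *position* in $\mathbb Z^{k-1}$. The length of an edge is the $\ell_1$ distance between the positions of its ends.

**Construction.** Consider the intervals of length at least two obtained by repeatedly halving $[0,n]$. For each such interval $I=[\alpha,\beta]$, with midpoint $t$, create a triangular grid of nodes $(I,i,j)$, where $1\le i\le j\le k$. Coordinate $s$ of the position of $(I,i,j)$ is
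$$\begin{cases}y_s(\alpha)&\text{if }s<i,\\ y_s(t)&\text{if }i\le s<j,\\ y_s(\beta)&\text{if }s\ge j.\end{cases}$$
Add the following edges.

- Join $(I,i,j)$ to $(I,i+1,j)$ and to $(I,i,j+1)$, whenever these exist.
- If the halves $I^-=[\alpha,t]$ and $I^+=[t,\beta]$ have grids, then for every $i$ join $(I,i,k)$ to $(I^-,i,i)$, and join $(I,1,i)$ to $(I^+,i,i)$. These edges join nodes with equal positions.
- Attach the site $u_t$ to $(I,1,k)$, and give it the same position, $y(t)$.
- Attach the terminal $c_i$ to $([0,n],i,i)$, and give it the same position. Its coordinates are $0$ for $s<i$ and $R$ for $s\ge i$.

**Distances.** The right-hand side of (6) is the $\ell_1$ distance between the positions of $u_t$ and $c_i$, so it is a lower bound on $d(u_t,c_i)$. To attain it, start at $c_i$ and descend through the intervals towards the one with midpoint $t$. On arriving at $(I,i,i)$, proceed as follows.

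- To enter $I^-$, increase the last index to reach $(I,i,k)$, and cross to $(I^-,i,i)$.
- To enter $I^+$, decrease the middle index to reach $(I,1,i)$, and cross to $(I^+,i,i)$.
- If $t$ is the midpoint of $I$, walk to $(I,i,k)$, then to $(I,1,k)$, and then to $u_t$.

Along this path, coordinates $s<i$ never decrease and coordinates $s\ge i$ never increase. Its length therefore equals the $\ell_1$ distance. It has $O(\log n)$ edges.

**Size.** The grid of $I$ has fewer than $k^2$ edges, each of length at most $\|y(\beta)-y(\alpha)\|_1$. By monotonicity, these norms sum to $(k-1)R$ over the intervals of any one level. There are $\log_2n$ levels and $n-1$ grids. All other edges have length zero.

**Planarity.** We claim that the grids of $I$ and its descendants can be drawn in a half-plane, with $(I,1,1),\dots,(I,k,k)$ in order on the boundary line. Draw $(I,i,j)$ at the point $(i,j)$. By induction, we can deform the drawing for $I^-$ into the strip above the side $j=k$, and the drawing for $I^+$ into the strip to the left of the side $i=1$, reflecting them if necessary. Each is attached by $k$ parallel segments. Everything lies on one side of the diagonal, which proves the claim. Pendant sites and terminals do not affect planarity.

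**Treewidth and degree.** For each interval, form a bag from its grid, the pendant nodes of that grid, and its parent's grid. These bags give a tree decomposition of width $O(k^2)$.

All degrees are at most five. Split each node of degree four or five into a path of two or three nodes of degree three, using zero-length edges and respecting the cyclic order of the incident edges. This preserves planarity and distances. It multiplies bag sizes and the hop bound by at most three. ∎

To use this construction, we need a hard problem whose data are monotone. We enforce monotonicity by adding a large drift to the data. A short message then lets each constraint undo the drift in the few digits that it reads.

**Proposition 4.** *Fix $\ell>q\ge2$, and put $h=\lceil\ell/2\rceil$ and $k=\binom\ell q+1$. From a $q$-uniform hypergraph on $[S]$ one can construct, in time $\tilde O(S^{h+q})$, an integer $R=O(S^{h+q})$, sets $X_1,\dots,X_k\subseteq\{0,\dots,R\}$, and a coordinatewise nondecreasing list of $S^h$ vectors in $\{0,\dots,R\}^{k-1}$ with the following property. The hypergraph has an $\ell$-clique exactly when some listed vector $y$ and some $a_i\in X_i$ satisfy*
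$$a_{i+1}-a_i=y_i\qquad(1\le i<k).\tag{7}$$

*Proof.* Name the vertices of a prospective clique $x_1,\dots,x_h,z_1,\dots,z_h\in[S]$. If $\ell$ is odd, the last variable is an unconstrained dummy. For each $q$-subset of the $\ell$ genuine variables, impose the constraint that their values are distinct and form an edge. Number these constraints $2,\dots,k$.

Let $J_i$ be the set of indices $j$ such that constraint $i$ involves $x_j$ or $z_j$. Then $|J_i|\le q$. Put $M=S^q$, and let $m_i(x)\in\{0,\dots,M-1\}$ encode the tuple $(x_j)_{j\in J_i}$ injectively. Put $m_1(x)=0$. Also define
$$Q=kS+1,\qquad\langle s\rangle=\sum_{j=1}^hs_jQ^{j-1},\qquad R=2MQ^h.$$

For every $x\in[S]^h$, list the vector $y(x)$ with coordinates
$$y_i(x)=2M\langle x\rangle+m_{i+1}(x)-m_i(x).$$
These lie in $[0,R]$, since $1\le\langle x\rangle<Q^h$. Order the list by $\langle x\rangle$. From one vector to the next, the first term grows by at least $2M$, while the rest changes by at most $2M-2$. The list is therefore monotone.

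Let $X_1=\{2M\langle z\rangle:z\in[S]^h\}$. For $i\ge2$, consider each number $2M\langle s\rangle+m$, where $s\in\{0,\dots,Q-1\}^h$ and $m$ encodes a tuple $(\xi_j)_{j\in J_i}$. Include it in $X_i$ if the values
$$x_j=\xi_j,\qquad z_j=s_j-(i-1)\xi_j\qquad(j\in J_i)$$
lie in $[S]$ and satisfy constraint $i$. There are $O(R)$ numbers to test.

Given $y=y(x)$ and $a_1=2M\langle z\rangle\in X_1$, the equations (7) are equivalent to
$$a_i=2M\langle z+(i-1)x\rangle+m_i(x)\qquad(2\le i\le k).$$
Every digit $z_j+(i-1)x_j$ is less than $Q$, so no carries occur. Hence $a_i\in X_i$ exactly when $(x,z)$ satisfies constraint $i$. ∎

**Theorem 2.** *Let $0<\varepsilon<1$. Suppose that, for every $w$, game $g_4$ can be evaluated in time $N^{2-\varepsilon}$ on $\mathcal P_w$. Then, for every $q\ge2$ and every $\ell>4(2q+1)/\varepsilon$, one can detect $\ell$-cliques in $q$-uniform hypergraphs on $S$ vertices in time $O(S^{(1-\varepsilon/4)\ell})$. In particular, Hypothesis 2 fails.*

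*Proof.* Apply Proposition 4. Repeat the last vector until the length of the list is one less than a power of two, and apply Proposition 3. Complete the frame with the sets
$$A_i=\{(i+1)R-2a:a\in X_i\}\subseteq\{0,\dots,(k+1)R\}.$$
By (6), $d(u_t,c_{i+1})-d(u_t,c_i)=2y_i(t)-R$. For a choice of $a_i\in X_i$, consecutive sums in the definition of balance therefore differ by
$$2y_i(t)-2(a_{i+1}-a_i).$$
So a balanced site exists exactly when (7) has a solution, that is, when there is an $\ell$-clique.

The frame is planar, has constant treewidth, and satisfies $\kappa\|H\|=\tilde O(S^{h+q})$. The theorem follows from (5), because
$$(h+q)(2-\varepsilon)\le(\ell+2q+1)(1-\varepsilon/2)<(1-\varepsilon/4)\ell.\qquad∎$$

### 4.4 Other Semivalues and the Most Central Node

Michalak et al. suggest studying centralities based on other solution concepts. For exact computation, only degenerate semivalues escape our lower bounds.

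**Corollary 1.** *Let $\mu$ have rational moments. If $\mu((0,1))>0$, then Theorems 1 and 2 hold for the exact computation of $\phi_\mu(v)$. Otherwise, on a connected unweighted network, $\phi_\mu(v)$ can be computed from the values of $f$ by one graph search and $O(N)$ arithmetic operations.*

*Proof.* The cancellations in Proposition 2 hold for every $\psi$. If $\mu((0,1))>0$, the integral in (4) is positive, so $Z\ne0$ exactly when a site is balanced. Otherwise, for $N\ge2$,
$$\phi_\mu(v)=\mu(\{0\})\sum_uf(d(u,v))+\mu(\{1\})\big(f(0)-f(1)\big).\qquad∎$$

Applications often need only the top-ranked node. However, a value can be measured by comparing it with that of an adjustable competitor.

**Corollary 2.** *Let $f(d)=1/(1+d)$. Under Hypothesis 1, for every $\varepsilon>0$ there is a $w$ such that a node of maximum Shapley value cannot be found in time $O(N^{2-\varepsilon})$ in weighted networks of treewidth at most $w$. The networks have two components, rational lengths of $O(\log N)$ bits, and unrestricted degrees. Under Hypothesis 2, they can also be required to be planar.*

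*Proof.* Attach $m=12(N+3)$ leaves to $c_1$ in each $G_\sigma$, using unit edges. These leaves are neither probes nor markers, so the proof of Claim 2 of Proposition 2 still applies, with $N+m$ nodes. It suffices to approximate $SV(c_1)$ in each enlarged network.

In (2), every centre contributes at most $1$ to any node. Each new leaf contributes at least $(f(1)-f(2))/2=1/12$ to $c_1$. It contributes at most $1/m$ to any node other than itself and $c_1$, because its ball of radius two contains all $m$ new leaves. Hence $N+3\le SV(c_1)\le N+m$, and every other node has value at most $N+2$.

Add a separate star with $m'=12(N+m)+2$ edges of length $t\in(0,1]$. By (2), its centre has value
$$s(t)=1+\big(f(t)-f(2t)\big)\frac{m'(m'-1)}{2(m'+1)}.$$
The values in the star sum to $m'+1$, so its leaves have value at most $1$. A most central node is therefore either $c_1$ or the centre of the star. Finding one certifies either $s(t)\le SV(c_1)$ or $s(t)\ge SV(c_1)$.

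The function $s$ is $m'$-Lipschitz on $[0,1]$, with $s(0)=1$ and $s(1)>N+m$. Bisection thus determines $SV(c_1)$ to any fixed inverse-polynomial accuracy, using $O(\log N)$ queries on networks of $O(N)$ nodes. So (5) and both reductions apply. ∎

## 5. Cases That Admit Faster Algorithms

Michalak et al. obtain the same running time for $g_3$ and $g_4$. A direct application of the method of Cabello and Knauer (2009) shows that, under either hypothesis, the two games differ at bounded treewidth.

**Proposition 5.** *On weighted networks of fixed treewidth $w$, all Shapley values of $g_3$ can be computed with $\tilde O(N)$ arithmetic operations.*

*Proof.* For cutoff $r$, Michalak et al. show that the value of $v$ is $\sum_{u\in B(v,r)}1/|B(u,r)|$. It suffices to compute $\sum_{u\in B(v,r)}\omega(u)$ for all $v$, first with $\omega=1$ and then with $\omega(u)=1/|B(u,r)|$.

Choose a bag $W$ of a tree decomposition that separates the other nodes into sets $X$ and $Y$, each of size at most $2N/3$. Shortest path searches from $W$ handle all pairs that meet $W$.

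Assign a pair $v\in X$, $u\in Y$ to the first $s\in W$ that minimises $d(v,s)+d(s,u)$. Represent $u$ by the point with coordinates $d(s,u)$ and $d(s,u)-d(s',u)$, for $s'\in W\setminus\{s\}$. The pair is assigned to $s$ and has distance at most $r$ exactly when this point lies in a box determined by $v$. A range tree sums $\omega$ over such a box in polylogarithmic time. The case $v\in Y$, $u\in X$ is symmetric.

For pairs within $X$, recurse on $X\cup W$, setting $\omega=0$ on $W$ and making $W$ a clique whose lengths are the true distances. This preserves distances and the treewidth bound. Do the same for $Y$. The recursion has logarithmic depth and total size $O(N\log N)$. ∎

The hardness of $g_4$ also needs cycles. A tree decomposes into pieces with at most two exits, and an interaction between two branches is just a convolution.

**Proposition 6.** *Let $f(d)=1/(1+d)$ and fix $\tau>0$. Given an unweighted tree and a node $v$, one can compute $SV(v)$ within additive error $N^{-\tau}$ in time $\tilde O(N)$.*

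*Proof.* We use two known tools.

First, a top tree (Alstrup et al., 2005) is a binary hierarchy of subtrees, called clusters, which has depth $O(\log N)$ and can be built in time $\tilde O(N)$. Its root is the whole tree, its leaves are single edges, and the children of a cluster partition its edges. Each cluster has at most two *boundary nodes*, meaning nodes of the cluster that equal $v$ or meet an edge outside it.

Second, there are polylogarithmically many explicit pairs $\alpha_j\in(0,2]$, $\theta_j\in(0,1)$ such that $\sum_j\alpha_j\theta_j^{x-1}$ approximates $1/x$ within $N^{-\tau-4}$ on $[1,3N+2]$ (Beylkin & Monzón, 2010).

**Splitting the radii.** By (2), $SV(v)=\sum_u\sum_{r\ge d(u,v)}\Delta(r)/|B(u,r)|$. Assign each node $u$ to an incident edge, and hence to a chain of clusters $K_0\subset\dots\subset K_m$. Write $|K|$ for the number of nodes of $K$. Let $I_K(u,r)$ indicate that $r\ge d(u,c)+|K|$ for every boundary node $c$ of $K$. Split each term using
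$$1=(1-I_{K_0})+\sum_{j<m}(I_{K_j}-I_{K_{j+1}})+I_{K_m}.$$
The first part involves only $r\le2$, where ball sizes are computed from degrees. The last part contributes $f(d(u,v)+N)/N$ for each $u$.

Now consider a cluster $K$ with parent $K'$ and boundary nodes $c_1,c_2$, and put $t_j=r-d(u,c_j)$. Wherever $I_K\ne I_{K'}$, we have $|K|\le r<2|K'|$. It follows that $0\le t_j\le2|K'|$ and
$$|B(u,r)|=|K|+F_1(t_1)+F_2(t_2).$$
Here $F_j(t)$ counts the nodes outside $K$ that are reached through $c_j$ and lie within distance $t$ of it. If there is only one boundary node, take $c_2=c_1$ and $F_2=0$. Working from the root down, we tabulate the $F_j$ up to $2|K'|$ in time $O(|K'|)$, by searching $K'$ and shifting its tables.

**Reduction to convolutions.** Node $v$ and each boundary node of $K'$ either equal some $c_j$ or are reached through one. Thus each condition in $I_K$, in $I_{K'}$, and in $r\ge d(u,v)$ concerns just one of $t_1,t_2$. The contribution of $K$ is consequently a difference of two sums of the form
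$$\sum_{u}\sum_r\frac{\chi_1(t_1)\chi_2(t_2)}{|K|+F_1(t_1)+F_2(t_2)}\left(\frac1{r+1}-\frac1{r+2}\right),$$
where $u$ ranges over the nodes assigned to $K$, and each $\chi_j$ indicates a subinterval of $[0,2|K'|]$.

Replace each reciprocal by its exponential sum. Since $r=t_1+d(u,c_1)$, we obtain polylogarithmically many sums, each a bounded multiple of one of the form
$$\sum_u\theta^{d(u,c_1)}\sum_tP_1(t)\,P_2\big(t+d(u,c_1)-d(u,c_2)\big).$$
The arrays $P_1,P_2$ have length $O(|K'|)$, have entries in $[0,1]$, and do not depend on $u$. One fast convolution evaluates the inner sum for all $u$.

The sizes $|K'|$ sum to $O(N\log N)$, which gives the running time. There are $O(N^2\log N)$ approximated terms, each with error $O(N^{-\tau-4})$. All factors are bounded, so $O(\log N)$-bit fixed-point arithmetic keeps the total error below $N^{-\tau}$ for large $N$. Small trees are handled directly. ∎

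## 6. Conclusions and Future Work

Under the Orthogonal Vectors hypothesis, no exponent below two suffices for Shapley value-based closeness on all networks of bounded treewidth. This holds even for one node, unit lengths and maximum degree three. Under the asymptotic hyperclique hypothesis, planarity does not help either.

Three questions remain. First, the treewidth in our bounds grows as $\varepsilon$ shrinks, so each fixed treewidth might still have its own subquadratic algorithm. Second, the required accuracy also grows, and our results do not address constant relative error. Third, we do not know whether the planar bound follows from the Orthogonal Vectors hypothesis, because the encoding in Proposition 4 relies on each constraint reading only a few variables.
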